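\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{The Saturation Order of Decision Boundaries\\ in Narrow ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the decision boundary of a fully-connected ReLU network on $\IR^d$, of width $d$ and depth $N$, can converge to a smooth hypersurface. For graphs of $C^d$ functions the optimal order is $N^{-\max\{4/d,\,1\}}$, up to logarithmic factors when $3\le d\le 13$. The exponent thus stays bounded away from zero as the dimension grows, in contrast to the known order $N^{-1/d}$ for $C^2$ graphs. It also saturates: further smoothness does not improve it, although the boundary may have exponentially many linear pieces. The lower bounds hold for fixed polynomial graphs and arbitrary real weights, even when the error is measured by the misclassified volume. For $d\ge 14$ we prove that a generic smooth graph is approximated with exact order $N^{-1}$.
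\end{abstract}

\section{Introduction}

A ReLU layer $T(p)=\mathrm{ReLU}(Ap+b)$ with an invertible matrix $A\in\IR^{d\times d}$ is, up to an affine map, a projection onto a polyhedral cone \cite{carlsson,vll23}. This paper concerns the classifiers obtained by stacking layers of this size,
\begin{align}\label{eq:net}
\boxed{F=L\circ T^{(N)}\circ\dots\circ T^{(1)}:\IR^d\to\IR}
\end{align}
where $d\ge2$, $L$ is affine, and all parameters are arbitrary real numbers. Singular matrices are allowed. We call such networks \emph{narrow}. Their width is the smallest one that does not force the first layer to discard a direction of the input.

Vallin, Larsson and Larson \cite{vll23} classified the decision boundaries $\{F=0\}$ for $N=1$. For deep networks they observed that the linear pieces are numerous but strongly dependent, since each layer supplies only $d$ new spanning directions. We determine what this dependence costs in accuracy.

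\paragraph{Contributions.}
Let two classes be separated by the graph of a function $\phi$ of $d-1$ variables. Let $E_N(\phi)$ be the best uniform error of a decision boundary of depth $N$, and let $V_N(\phi)\le E_N(\phi)$ be the least misclassified volume, see Definition~\ref{def:errors}. We prove the following.
\begin{itemize}
\item For every $\phi$ of class $C^d$, the error $E_N(\phi)$ obeys the upper bound in the table below (Theorems~\ref{thm:upper} and~\ref{thm:three}). In particular, $O(1/\eps)$ layers give accuracy $\eps$ in every dimension.
\item For all $\phi$ in a non-empty open subset of $C^3$, and hence for certain polynomials, $V_N(\phi)$ obeys the lower bound in the table (Theorem~\ref{thm:lower}). The optimal exponent is therefore $\max\{4/d,1\}$ for every $d\ge2$.
\item For $d\ge14$, an open and dense set of smooth $\phi$, which includes almost every cubic polynomial, satisfies $V_N(\phi)\asymp E_N(\phi)\asymp N^{-1}$ (Theorem~\ref{thm:generic}). The lower bound follows from a rank condition on the second and third derivatives at a single point.
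\end{itemize}
\begin{center}
\begin{tabular}{l|cccc}
 & $d=2$ & $d=3$ & $4\le d\le13$ & $d\ge14$\\ \hline
upper bound\rule{0pt}{2.6ex} & $N^{-2}$ & $N^{-4/3}\log^2N$ & $N^{-1}$ & $N^{-1}$\\
lower bound & $N^{-2}$ & $N^{-4/3}$ & $(N\log N)^{-1}$ & $N^{-1}$
\end{tabular}
\end{center}

\paragraph{Previous Works.}
The closest result is the sequel \cite{vll24} to \cite{vll23}. There, projections onto half-spaces are composed to approximate any $C^2$ graph, with error $O(N^{-1/d})$ in our notation. We use the same building block. Our faster orders come from cancelling the errors of different layers instead of adding their absolute values.

Narrow networks are not uniformly universal \cite{lu,hanin}, their decision regions are unbounded \cite{beise}, and they cannot separate linked classes \cite{ren}. These obstructions do not apply to the two sides of a graph. On compact sets narrow networks are universal in $L^p$ \cite{kim}. Explicit $L^p$ rates at width $d+1$ are given in \cite{hernandez}, where the corresponding question for width $d$ is raised.

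With more width, smoothness keeps improving the rate. Optimal rates for smooth decision boundaries without a width constraint are found in \cite{petersen}. By \cite[Theorem~4.1]{yarotsky}, with one extra neuron carrying the last coordinate, the fixed width $2d+9$ approximates a $C^\infty$ graph faster than any power of $N$. The saturation proved here is thus caused by narrowness. It cannot be detected by counting linear pieces as in \cite{safran}, which only forces a depth of order $\log(1/\eps)$.

Our lower bounds start from the dual vectors of \cite{carlsson,vll23} and from the observation, used in \cite{lu,hanin}, that a narrow network is constant in some direction wherever a neuron is inactive. The exponents reflect the fact that the shadow boundaries of a surface are usually not planar, a theme going back to Blaschke \cite{blaschke}. We also borrow the error allocation of sparse grids \cite{bungartz}, the dyadic decompositions of discrepancy theory \cite{matousek}, and a standard estimate for oscillatory integrals \cite{stein}.

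\paragraph{Outline.}
Section~\ref{sec:structure} describes a partition induced by any narrow network and the maps used in our constructions. Section~\ref{sec:upper} formulates the classification problem and proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{The Geometrical Structure of a Narrow Network}\label{sec:structure}

We set $n=d-1$ and write $p=(x,z)\in\IR^n\times\IR$ and $s_\pm=\max(\pm s,0)$. The Lebesgue measure of a set $S$ is $|S|$. Piecewise linear functions are continuous and have finitely many pieces. Unless otherwise stated, constants in $\lesssim$ and $O(\cdot)$ may depend on $d$ and the target $\phi$, but not on the network or its depth. We assume $N\ge2$.

\subsection{Partition of the Domain}

We sort the inputs according to the first neuron that is inactive.

\begin{lem}[Cell Structure]\label{lem:cells}
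Let $F$ be a narrow network of depth at most $N$, and let $D\subset\IR^d$ be bounded. There are $M\le dN+1$ affine functions $\ell_k$ with unit gradients, and unit vectors $v_k$, such that the disjoint convex cells
\begin{align}
\boxed{C_k=\{\ell_1\ge0,\dots,\ell_{k-1}\ge0,\ \ell_k<0\},\qquad k=1,\dots,M}
\end{align}
cover $D$, and $F$ is constant on every segment in $C_k$ parallel to $v_k$.
\end{lem}
\begin{proof}
Apply the scalar rectifiers one at a time, layer by layer. Suppose that the first $k-1$ of them act as the identity for inputs in $K_{k-1}=\{\ell_1\ge0,\dots,\ell_{k-1}\ge0\}$, where $K_0=\IR^d$. On this set the state before the next rectifier is given by an affine map $\mathcal A:\IR^d\to\IR^d$. Let this rectifier act on coordinate $i$.

If $\mathcal A$ is invertible, let $\ell_k$ be its $i$th component, normalized by a positive factor. Let $v_k$ be the normalized $i$th dual vector, along which all other components are constant. On $C_k$ the rectifier erases the $i$th component, so $F$ is constant along $v_k$. On $K_k$ it acts as the identity, and we continue.

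If $\mathcal A$ is singular, then $F$ is constant on $K_{k-1}$ along a null vector $v_k$ of its linear part. If no rectifier remains, then $F$ is affine on $K_{k-1}$, and such a direction exists because $d\ge2$. In these two cases we put $M=k$ and choose $\ell_M$ negative on $D$.
\end{proof}

\subsection{Cuts and Gates}

\begin{definition}[Cut]
Let $\ell$ be affine on $\IR^n$, let $v\in\IR^n$ satisfy $\nabla\ell\cdot v=1$, and let $c\in\IR$. The \emph{cut} with data $(\ell,v,c)$ is the projection
\begin{align}
\pi(x,z)=\bigl(x+\ell(x)_-\,v,\ z+c\,\ell(x)_-\bigr)
\end{align}
A composition of cuts has the form $(x,z)\mapsto(X(x),z+Z(x))$, and we call $Z$ its \emph{gain}.
\end{definition}

\paragraph{Realization.}
As in \cite{vll24}, a cut costs one layer on a bounded set. Indeed, complete $\ell$ to an invertible affine map $\mathcal A$ of $\IR^d$ whose other components are constant along $(v,c)$ and positive on the set. Then $\pi=\mathcal A^{-1}\circ\mathrm{ReLU}\circ\mathcal A$ there. Merging adjacent affine maps shows that, if $Z$ is the gain of $N$ cuts, then $z+Z(x)$ agrees on any given bounded set with a network \eqref{eq:net}.

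\medskip
A function has \emph{complexity at most $\kappa$} if it is the difference of two maxima of at most $\kappa$ affine functions each. Every piecewise linear function has finite complexity, and a univariate one with $m$ knots has complexity at most $m+1$. The next lemma adds such a function to the gain of a cut without changing the motion of $x$.

\begin{lem}[Gate]\label{lem:gate}
Let $(\ell,v,c)$ be the data of a cut, let $a$ be a function of complexity at most $\kappa$ on the hyperplane $\{\ell=0\}$, and let $\delta>0$. On any bounded set, some composition of at most $6\kappa+1$ cuts equals
\begin{align}
\boxed{(x,z)\mapsto\bigl(x+\ell(x)_-\,v,\ z+c\,\ell(x)_-+\vartheta(x)\,a(x-\ell(x)v)\bigr)}
\end{align}
where $0\le\vartheta\le1$, with $\vartheta=1$ on $\{\ell\le-\delta\}$ and $\vartheta=0$ on $\{\ell\ge0\}$.
\end{lem}
\begin{proof}
Use the coordinates $\tau=\ell(x)$ and $y=x-\ell(x)v$. Consider the operation that replaces $\tau$ by $\max(\tau,\gamma(y))$ and increases $z$ by $c'$ times the increase of $\tau$. If $\gamma$ is affine, this is a cut. If $\gamma$ is a maximum of $m$ affine functions, it is a composition of $m$ cuts.

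Write $a=g_1-g_2$ as in the definition of complexity, and put $g=\max(g_1,g_2)$. Choose $\Lambda>0$ with $|g_1|,|g_2|\le\Lambda$ for the relevant $y$, and put $\delta'=\delta/(4\Lambda)$. Apply the operation successively with $\gamma$ equal to
\begin{align}
\delta'(g_2-3\Lambda)\ \le\ \delta'(g-3\Lambda)\ \le\ \delta'(g_1-\Lambda)\ \le\ \delta'(g-\Lambda)\ \le\ 0
\end{align}
and with $c'$ equal to $c$, $c+1/\delta'$, $c$, $c-1/\delta'$, $c$. All five functions lie in $[-\delta,0]$. Beyond $c\tau_-$, a point gains a fraction of $g-g_2=a_+$ and loses a fraction of $g-g_1=a_-$. Both fractions are one if $\tau\le-\delta$ and zero if $\tau\ge0$. At most one of $a_\pm(y)$ is non-zero, which proves the claim.
\end{proof}

\section{Construction of Decision Boundaries}\label{sec:upper}

\subsection{Classification Model Problem}

Let $\Omega=[0,1]^n$ and $\phi\in C(\Omega)$. The graph $\Sigma$ of $\phi$ divides the band
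\begin{align}
D=\{(x,z):x\in\Omega,\ |z-\phi(x)|\le1\}
\end{align}
into two classes. A network $F$ misclassifies the set
\begin{align}
\mcE=\mcE(F)=\{(x,z)\in D:F(x,z)\,(z-\phi(x))\le0\}
\end{align}

\begin{definition}[Approximation Errors]\label{def:errors}
We let $V_N(\phi)$ be the infimum of $|\mcE(F)|$ over all narrow networks of depth at most $N$. We let $E_N(\phi)$ be the infimum of $\|\psi-\phi\|_{L^\infty(\Omega)}$ over all $\psi$ for which $z-\psi(x)$ agrees on $D$ with such a network.
\end{definition}

Clearly $V_N\le E_N$. We bound $E_N$ from above and $V_N$ from below, so the lower bounds assume nothing about the shape of $\{F=0\}$. In this section $\phi$ is extended, with the same smoothness, to a function with compact support in $(-1,2)^n$. It suffices to find cuts whose gain approximates $-\phi$ on $\Omega$.

\paragraph{Origin of the Exponents.}
The following count is only a guide to the proofs. Let a cell meet $\Sigma$ in a strip of thickness $h$ along $v_k$ and extent $r\le1$ in the other $d-2$ directions. The error vanishes to first order along the shadow boundary, where $v_k$ is tangent to $\Sigma$. A planar strip typically deviates from this set by $r^2$, so the error is about $h(h+r^2)$. With error $\eps$, the area $hr^{d-2}$ is at most of order $\eps^{d/4}$ if $d\le4$, and of order $\eps$ if $d\ge4$.

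\subsection{Decision Boundaries in Arbitrary Dimension}

For $d\ge3$ we write $x=(t,y)$ with $y\in\IR^m$ and $m=d-2$. We will sweep a hyperplane in the $t$ direction and update the terms of the following expansion one at a time, each only when needed.

\begin{lem}[Expansion]\label{lem:expansion}
Let $d\ge3$ and $\phi\in C^d_c((-1,2)^n)$. There is an absolutely convergent expansion $\phi(t,y)=\sum_\iota c_\iota(t)a_\iota(y)$, where $c_\iota\in C^1_c((-1,2))$ and the $a_\iota$ have uniformly bounded complexity, and there are weights $w_\iota>0$ such that
\begin{align}\label{eq:weights}
\sup_y\sum_\iota w_\iota|a_\iota(y)|<\infty,\qquad \sum_\iota w_\iota^{-1}\|c_\iota'\|_{L^1}<\infty
\end{align}
\end{lem}
\begin{proof}
Let $\chi(y)=\prod_i(1-|y_i|)_+$, whose integer translates sum to one. Let $P_{j\nu}(t,\cdot)$ be the Taylor polynomial of degree $d-1$ of $\phi(t,\cdot)$ at $2^{-j}\nu$, for $\nu\in\mathbb Z^m$. Then $P_j=\sum_\nu\chi(2^jy-\nu)P_{j\nu}$ tends to $\phi$, and
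\begin{align}
P_{j+1}-P_j=\sum_{\nu,\nu'}\chi(2^jy-\nu)\,\chi(2^{j+1}y-\nu')\,(P_{j+1,\nu'}-P_{j\nu})
\end{align}
Only pairs with $|\nu'-2\nu|_\infty\le2$ contribute. For these, Taylor's theorem for $\partial_t\phi\in C^{d-1}$ shows that $\partial_t(P_{j+1,\nu'}-P_{j\nu})$ is a polynomial in $2^jy-\nu$ with coefficients $O(2^{-j(d-1)})$. Telescoping gives
\begin{align}\label{eq:levels}
\phi=\sum_{j\ge0}\sum_{\nu,\alpha}c_{j\nu\alpha}(t)\,B_\alpha(2^jy-\nu),\qquad \|c_{j\nu\alpha}'\|_{L^1}\lesssim2^{-j(m+1)}
\end{align}
with $O(2^{jm})$ non-zero terms at level $j$ and a finite list of profiles $B_\alpha$.

Each profile is supported in $[-1,1]^m$ and is a product of piecewise linear factors bounded by one on this cube. Clipping each factor at $\pm(2-|y|_\infty)_+$ leaves the product unchanged. By polarization, $B_\alpha$ is therefore a finite linear combination of powers $\Theta^q$, where $q\ge1$ and $\Theta$ is piecewise linear, bounded by one, and supported in $[-2,2]^m$.

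Interpolate $u\mapsto u^q$ linearly on the grids $2^{-l}\mathbb Z\cap[-1,1]$. The interpolant for $l=0$ is a combination of $u_+$ and $u_-$. Each later difference of consecutive interpolants is a combination of $2^l$ non-overlapping hat functions of height one, with coefficients $O(4^{-l})$. All these basis functions $H$ vanish at zero. Substitution in \eqref{eq:levels} gives an expansion in the functions $a_\iota=H(\Theta(2^jy-\nu))$. They have bounded complexity, because $\Theta$ comes from a finite list and $H$ is a combination of at most three shifted rectifiers.

Put $w_\iota=2^{-(j+l)/2}$. For given $j$, $l$ and $y$, only $O(1)$ of the $a_\iota(y)$ are non-zero. The terms with given $j$ and $l$ satisfy $\sum\|c_\iota'\|_{L^1}\lesssim2^{-j-l}$. This proves \eqref{eq:weights} and the absolute convergence.
\end{proof}

\begin{thm}[Dimension-Independent Order]\label{thm:upper}
Let $\phi\in C^d(\Omega)$. Then $E_N(\phi)\lesssim N^{-2}$ if $d=2$, and for every $d\ge3$
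\begin{align}
\boxed{E_N(\phi)\lesssim N^{-1}}
\end{align}
\end{thm}
\begin{proof}
For $d=2$, let $x_0<\dots<x_N$ be the uniform grid on $[-1,2]$, and let $c_k$ be the slope of the linear interpolant of $\phi$ on $[x_{k-1},x_k]$. The gain of the cuts $(x-x_k,1,c_k)$, $k=1,\dots,N$, is minus this interpolant, which has error $O(N^{-2})$.

Let $d\ge3$ and $\eps>0$. For each $\iota$ in Lemma~\ref{lem:expansion}, move to the left from $t=2$ and record a time $t_r$ whenever $c_\iota$ has changed by $\Delta_r=\pm\eps w_\iota$ since the previous record or the start. Then
\begin{align}\label{eq:records}
\Bigl|c_\iota(t)-\sum_{t_r>t}\Delta_r\Bigr|\le\eps w_\iota
\end{align}
There are at most $\|c_\iota'\|_{L^1}/(\eps w_\iota)$ records for this $\iota$, and hence $O(1/\eps)$ in total.

Assign to all the records pairwise disjoint intervals $[t_r'-\delta,t_r']$, each as close to $t_r$ as we wish. In increasing order of $t_r'$, apply the gate with $\ell=t-t_r'$, $v=(1,0)$, $c=0$ and $a=-\Delta_ra_\iota$. This uses $O(1/\eps)$ cuts and never changes $y$. A point starting at $(t,y)$ gains the full amount from every gate whose interval lies to the right of $t$, and nothing from those to the left.

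If the intervals are close enough to the $t_r$, then for each $\iota$ and $t$ at most one record is counted differently than in \eqref{eq:records}. Hence $|Z+\phi|\le2\eps\sum_\iota w_\iota|a_\iota|\lesssim\eps$.
\end{proof}

\begin{rem}[Quadratic Graphs]\label{rem:quadratic}
Applying the planar construction to one coordinate after another gives $E_N(\phi)\lesssim N^{-2}$ for any sum $\phi=\sum_i\phi_i(x_i)$ of $C^2$ functions. After a linear change of variables, this includes all quadratic polynomials. The lower bounds for $d\ge3$ must therefore involve more than curvature.
\end{rem}

\subsection{Decision Boundaries in Three Dimensions}

For $d=3$ a faster order is obtained by sweeping with a curved front and projecting in directions conjugate to it. Each cut then makes an error of the permitted size, but a point passes through many cuts. The following lemma lets us cancel the accumulated error by local corrections.

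\begin{lem}[Local Corrections]\label{lem:tracking}
Let $M\ge2$. For $k=1,\dots,M$, let $\delta_k:\IR\to\IR$ be continuous, have total variation at most $\eps$, and vanish outside a bounded open interval $J_k$, possibly empty. There are step functions $b_k$ with compact support in $J_k$, and with at most $6M$ jumps in total, such that
\begin{align}\label{eq:tracking}
\max_k\Bigl\|\sum_{j\le k}(\delta_j-b_j)\Bigr\|_{L^\infty}\lesssim\eps\log^2M
\end{align}
\end{lem}
\begin{proof}
Put $D_k=\sum_{j\le k}\delta_j$ and $q=\lceil\log_2M\rceil$. Divide an interval containing all $J_k$ into $2^q$ consecutive intervals, on each of which the variations of the $\delta_k$ sum to at most $\eps$. These are the leaves of a binary tree of intervals.

For each left child $Q$ we store a number $s_Q$, initially zero. At step $k$ we overwrite it by the increment of $D_k$ over $Q$ if the two differ by more than $q\eps$. Each generation has total variation at most $M\eps$, so there are at most $M$ overwrites altogether.

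After step $k$, put $S_k=\sum_Qs_Q1_{Q'}$, where $Q'$ is the right sibling of $Q$. With exact increments, this sum would equal the value of $D_k$ at the left endpoint of each leaf. Thus $\|S_k-D_k\|_{L^\infty}\le(q^2+1)\eps$. With $S_0=0$, the functions $S_k-S_{k-1}$ have at most $2M$ jumps in total.

Choose a compact interval $J_k'\subset J_k$, possibly empty, outside which $|\delta_k|\le\eps/M$. Starting from $W_0=0$, define
\begin{align}
b_k=(W_{k-1}+S_k-S_{k-1})1_{J_k'},\qquad W_k=(W_{k-1}+S_k-S_{k-1})1_{\IR\setminus J_k'}
\end{align}
If $\#$ counts jumps, then $\#b_k+\#W_k\le\#W_{k-1}+\#(S_k-S_{k-1})+4$. Summing gives $\sum_k\#b_k\le6M$. Finally, $\sum_{j\le k}b_j(\alpha)=S_i(\alpha)$, where $i\le k$ is the last index with $\alpha\in J_i'$, or $i=0$ if there is none. Since $|D_k(\alpha)-D_i(\alpha)|\le\eps$, we obtain \eqref{eq:tracking}.
\end{proof}

\begin{thm}[Order in Three Dimensions]\label{thm:three}
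If $d=3$ and $\phi\in C^3(\Omega)$, then
\begin{align}
\boxed{E_N(\phi)\lesssim N^{-4/3}\log^2N}
\end{align}
\end{thm}
\begin{proof}
Let $r_0$ be a small negative power of two, and put $\eps=r_0^4$. We construct $O(r_0^{-3})$ cuts with error $O(\eps\log^2(1/r_0))$.

\medskip\noindent\emph{Step 1: conjugate directions.}
For $\beta\in[0,1]$ and $x=(t,y)$ define
\begin{align}
\theta=t-\tfrac12y^2-\beta y,\qquad \xi=(y+\beta,1),\qquad e=(1,0),\qquad
\mu=-\frac{D^2\phi(e,\xi)}{D^2\phi(\xi,\xi)}
\end{align}
Here $\mu=0$ if the numerator vanishes, and $|\mu|=\infty$ if only the denominator does. For finite $\mu$ we have $D^2\phi(e+\mu\xi,\xi)=0$.

For fixed $x$ the denominator is a polynomial $Q(\beta)$ of degree at most two, and the numerator is $Q'/2$. Either $Q$ is constant and $\mu=0$, or $|\mu|$ is at most the reciprocal distance from $\beta$ to the complex roots of $Q$. Hence
\begin{align}\label{eq:weak}
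|\{\beta:|\mu(x)|>R\}|\le4/R
\end{align}

Tile the region $\{|\theta|\le8,\ |y|\le8\}$ by closed boxes with sides $r_0^2$ and $r_0$ in the coordinates $(\theta,y)$. A box with sides $r^2$ and $r$ has area $r^3$. We accept it if $r^3\le\eps$ or if it contains a point where
\begin{align}\label{eq:accept}
|\mu|\le R(r):=\min\{\eps r^{-4},\,1/(8r_0)\}
\end{align}
Otherwise we split it into eight boxes of scale $r/2$ and repeat. Rejected boxes lie in the support of $\phi$. By \eqref{eq:weak}, their number at scale $r$, averaged over $\beta$, is $O(r^{-3}/R(r))=O(r/\eps+r_0r^{-3})$. The sum over dyadic $r\in(\eps^{1/3},r_0]$ is $O(r_0^{-3})$. We fix $\beta$ for which the number of accepted boxes is $M\lesssim r_0^{-3}$.

\medskip\noindent\emph{Step 2: the sweep.}
Order the accepted boxes by their least value $\theta_k$ of $\theta$, and let $r_k$ be their scales. In box $k$ choose a point $x_k=(t_k,y_k)$ satisfying \eqref{eq:accept} and put $\mu_k=\mu(x_k)$. If there is no such point, choose any point and put $\mu_k=0$. With $\xi_k=\xi(x_k)$, cut $k$ has the data
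\begin{align}
\ell_k=\theta-\theta_k-2r_k^2+\tfrac12(y-y_k)^2,\qquad v_k=e+\mu_k\xi_k,\qquad c_k=\nabla\phi(x_k)\cdot v_k
\end{align}
Note that $\ell_k=t-\gamma_k(y)$, where $\gamma_k$ is affine with slope $y_k+\beta$. Thus $\nabla\ell_k\cdot v_k=1$. Moreover $\ell_k<0$ on box $k$.

On $Y=[-8,8]$ let $u_0=-8+\frac12y^2+\beta y$ and $u_k=\max(u_{k-1},\gamma_k)$. We call the curve $t=u_k(y)$ \emph{front $k$}. Every point over $Y$ with $-8\le\theta<\theta_k$ lies in an earlier box, so $\theta\ge\theta_k$ wherever $t\ge u_{k-1}(y)$. Likewise $\theta>8$ on front $M$, so $\phi$ vanishes there. It follows that on the convex \emph{cap} $\{u_{k-1}(y)\le t\le\gamma_k(y)\}$ we have
\begin{align}\label{eq:cap}
x=x_k+\sigma\xi_k+\tau e,\qquad |\sigma|=|y-y_k|\le2r_k,\qquad |\tau|\le2r_k^2
\end{align}
Its thickness $s_k=(\gamma_k-u_{k-1})_+$ is at most $2r_k^2$ and is concave on the interval $I_k=\{s_k>0\}$. By \eqref{eq:cap}, the slope of every front differs from $y+\beta$ by at most $2r_0$. Hence $|s_k'|\le4r_0$.

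If $|y_k|>3$ or $\theta_k<-7$, then $\phi$ vanishes near the box and the cap, so $\mu_k=c_k=0$. We call these cuts idle. For the other cuts, $\overline{I_k}$ lies in the interior of $Y$, and $u_{k-1}$ is piecewise linear because it exceeds $u_0$ everywhere. Since $|\mu_ks_k'|\le1/2$, the map
\begin{align}
\Phi_k(y)=y+\mu_ks_k(y)
\end{align}
is in all cases an increasing piecewise linear homeomorphism of $Y$, equal to the identity outside $I_k$.

Cut $k$ therefore maps front $k-1$ onto front $k$, acting on $y$ by $\Phi_k$. Any other point of the cap lands on front $k$ between $y$ and $\Phi_k(y)$, and it moves along a segment within the cap. Put $\Psi_k=\Phi_k\circ\dots\circ\Phi_1$, and give the point of front $k$ with $y=\Psi_k(\alpha)$ the \emph{label} $\alpha$. The cuts preserve labels.

\medskip\noindent\emph{Step 3: the error of one cut.}
Write $r=r_k$ and $g=\partial_{v_k}\phi-c_k$, so that $g(x_k)=0$. On the cap,
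\begin{align}\label{eq:gbounds}
|g|\lesssim\eps r^{-2},\qquad |\partial_{\xi_k}g|\lesssim\eps r^{-3}
\end{align}
If $x_k$ satisfies \eqref{eq:accept}, this follows from \eqref{eq:cap} and Taylor's theorem, because $\partial_{\xi_k}g(x_k)=0$ and $\|g\|_{C^2}\lesssim|v_k|\lesssim\eps r^{-4}$. Otherwise $v_k=e$ and $r^3\le\eps$, and the bounds $|g|\lesssim r$ and $|\nabla g|\lesssim1$ suffice.

For $x$ in the cap, put $s=-\ell_k(x)$ and define the defect
\begin{align}
\Delta_k(x)=\phi(x+sv_k)-\phi(x)-c_ks=\int_0^sg(x+s'v_k)\,ds'
\end{align}
It is $O(\eps)$ by \eqref{eq:gbounds}. Let $\delta_k(\alpha)$ be the defect of the point of front $k-1$ with label $\alpha$, set to zero outside the cap. This continuous function vanishes outside $J_k=\Psi_k^{-1}(I_k)$. For idle cuts it vanishes identically, and we take $J_k=\emptyset$.

Parametrize the defect by the landing point $\bar x=(\gamma_k(\bar y),\bar y)$, whose derivative in $\bar y$ is $\xi_k$. It then equals $\int_0^{\bar s}g(\bar x-s'v_k)\,ds'$, where $\bar s=s_k\circ\Phi_k^{-1}$ has total variation at most $4r^2$. The total variation of $\delta_k$ is thus at most
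\begin{align}
4r^2\sup|g|+2r^2|I_k|\sup|\partial_{\xi_k}g|\lesssim\eps
\end{align}

\medskip\noindent\emph{Step 4: cancellation.}
Take $b_k$ from Lemma~\ref{lem:tracking}, and let $\bar b_k(\alpha)$ be its average over $[\alpha-\eta,\alpha+\eta]$, with the same small $\eta$ for all $k$. Averaging is linear and the $\delta_k$ are uniformly continuous, so \eqref{eq:tracking} holds everywhere with $\bar b_k$ in place of $b_k$. In particular $|\bar b_k|\lesssim\eps\log^2M$.

For small $\eta$, the function $a_k=\bar b_k\circ\Psi_k^{-1}$ is piecewise linear, has compact support in $I_k$, and has at most three knots for each jump of $b_k$. Replace cut $k$ by the gate with the same data and the function $a_k$. Choose its parameter $\delta$ below the minimum of $\bar s$ on the support of $a_k$. The motion of $x$ is unchanged, and the front point with label $\alpha$ gains exactly $\bar b_k(\alpha)$ in addition. The gates use $O(M)$ cuts in total.

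Finally, let $x\in\Omega$ be moved first by gate $k$, and let it land at label $\alpha$. It ends on front $M$, where $\phi=0$. Telescoping along its path gives
\begin{align}
Z(x)+\phi(x)=-\Delta_k(x)+\vartheta\,\bar b_k(\alpha)-\sum_{j>k}(\delta_j-\bar b_j)(\alpha)
\end{align}
for some $\vartheta\in[0,1]$. The right-hand side is $O(\eps\log^2M)$.
\end{proof}

\section{Saturation of Decision Boundaries}\label{sec:lower}

From now on $F$ is an arbitrary narrow network of depth at most $N$. The only property of $F$ that we use is Lemma~\ref{lem:cells}.

\subsection{Misclassified Volume in a Cell}

Fix a point of $\Sigma$ over the interior of $\Omega$. Take any Cartesian coordinates centered there in which $\Sigma$ is locally the graph $p(x)=(x,\varphi(x))$ of a $C^2$ function. Let $B\subset D$ be the open ball of radius $\rho\le1$ about the origin. For a unit vector $v=(v',v_d)$ define
\begin{align}
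f_v(x)=v_d-\nabla\varphi(x)\cdot v'
\end{align}
Its zero set is the shadow boundary in the direction $v$. Put $G_k=\ell_k\circ p$. For $p(x)\in B$, let $k(x)$ be the index of the cell containing $p(x)$, and set
\begin{align}
f(x)=f_{v_{k(x)}}(x),\qquad \lambda(x)=\dist\bigl(p(x),\IR^d\setminus(B\cap C_{k(x)})\bigr)
\end{align}
Thus $\lambda(x)$ is the least of $\dist(p(x),\partial B)$ and the numbers $|G_j(x)|$ with $j\le k(x)$.

\begin{lem}[Misclassified Volume]\label{lem:volume}
If $D^2\varphi(0)$ is invertible and $\rho$ is sufficiently small, independently of $F$, then
\begin{align}
\boxed{|\mcE|\gtrsim\int_{p^{-1}(B)}\lambda\,(\lambda+|f|)\,dx}
\end{align}
\end{lem}
\begin{proof}
It suffices to treat one cell $C$, with direction $v$. In this proof $f=f_v$, and $\lambda$ is set to zero outside $p^{-1}(B\cap C)$. Let $\Lambda\ge1$ bound $\|D^2\varphi\|$ and the Lipschitz constant of $p$ on $U=\{|x|<2\rho\}$. Then $f$ and $\lambda$ are $\Lambda$-Lipschitz.

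Put $\mu=\min(\lambda,|f|/\Lambda)$ and consider the segments $p(x)+sv$ with $|s|<\mu(x)$. They lie in $B\cap C$. Along such a segment the height above the graph has derivative $f(x+sv')\ne0$, so the segment crosses $\Sigma$ exactly once, at its midpoint. Since $F$ is constant on it, one of its halves is misclassified. Two such segments cannot overlap, as the height would be strictly monotone on their union and have two zeros. The map $(x,s)\mapsto p(x)+sv$ has Jacobian $|f(x)|$, and so
\begin{align}\label{eq:segments}
|\mcE\cap C|\ge\int|f|\min(\lambda,|f|/\Lambda)\,dx
\end{align}

For small $\rho$ there is $c\in(0,1)$, independent of $v$, such that either $|f|\ge c$ on $U$, or $\partial_uf\ge c$ on $U$ for some unit vector $u$. The first alternative holds when $|v'|$ is small. The second holds otherwise, since $\nabla f=-D^2\varphi\,v'$.

Let $S=\{|f|<c\lambda/(8\Lambda)\}$, which is empty in the first case. In the second case, fix a line parallel to $u$ that meets $S$, and let $\lambda_0$ be the supremum of $\lambda$ on their intersection. This intersection has length at most $\lambda_0/(4\Lambda)$, whereas $\lambda\ge\lambda_0/2$ on an interval of length $\lambda_0/\Lambda$. Integrating over such lines gives $\int_S\lambda^2\le2\int_{U\setminus S}\lambda^2$.

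On $S$ we have $\lambda(\lambda+|f|)\le2\lambda^2$. Outside $S$ the integrand in \eqref{eq:segments} is $\gtrsim\lambda(\lambda+|f|)$. The claim follows.
\end{proof}

\subsection{Lower Bounds in Arbitrary Dimension}

A network may tilt its hyperplanes to follow the shadow boundaries. We prevent this by using the order of the cells. If several patches of $\Sigma$ are in convex position, then the hyperplanes meeting each patch have nearly prescribed normals until one patch has been removed.

\begin{thm}[Saturation]\label{thm:lower}
There is a non-empty open subset of $C^3(\Omega)$ in which every $\phi$ satisfies
\begin{align}
\boxed{V_N(\phi)\gtrsim\begin{cases}N^{-2}&d=2\\ N^{-4/3}&d=3\\ (N\log N)^{-1}&d\ge4\end{cases}}
\end{align}
\end{thm}
\begin{proof}
Let $\eta>0$ be sufficiently small in terms of $d$. The constants in $O(\eta)$ below depend only on $d$. When $d=2$ the variable $y$ is absent.

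\medskip\noindent\emph{Step 1: the surfaces.}
Take a sphere in $\IR^d$ lying over the interior of $\Omega$. Choose finitely many points $p_i$ on it that avoid the two poles, have distinct projections to $\Omega$, and meet every open cap of angular radius $\eta$. Let $\nu_i$ be the inner unit normal at $p_i$.

If a closed half-space contains all these points and has $p_i$ on its boundary, then its inner normal makes an angle less than $\eta$ with $\nu_i$. Otherwise its complement would contain such a cap. By compactness there is $\rho_0>0$ such that the same conclusion holds whenever the half-space meets all the balls $B(p_j,\rho_0)$ and its boundary meets $B(p_i,\rho_0)$.

At $p_i$ choose Cartesian coordinates $(t,y,w)\in\IR\times\IR^{d-2}\times\IR$, with the $t$ axis along $\nu_i$ and the $w$ axis not orthogonal to the $z$ axis. The surface
\begin{align}\label{eq:model}
w=\varphi_*(t,y)=\tfrac12\bigl(t^2+|y|^2+t|y|^2\bigr)
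\end{align}
is a graph over the original variable $x$ near $p_i$. Choose a smooth $\phi_0$ whose graph agrees with these surfaces near all $p_i$.

Let $\phi$ be sufficiently close to $\phi_0$ in $C^3$. Translate each origin $p_i$ by less than $\rho_0/2$ along its $w$ axis so that it lies on $\Sigma$. Locally $\Sigma$ is then a graph $w=\varphi_i(t,y)$ with $\|\varphi_i-\varphi_*\|_{C^3}\le\eta$. Fix $\rho\le\min(\eta,\rho_0/2)$ so small that this holds for $|(t,y)|\le2\rho$ and that Lemma~\ref{lem:volume} applies to each ball $B_i=B(p_i,\rho)$.

\medskip\noindent\emph{Step 2: the first patch to be removed.}
Let $k_*$ be the first index for which $\{\ell_1\ge0,\dots,\ell_{k_*}\ge0\}$ misses one of these balls, say $B$. We work in the coordinates of $B$. For $k<k_*$ the half-space $\{\ell_k\ge0\}$ meets all the balls. Those containing $B$ do not affect the cells within $B$, and we discard them. By Step~1, the remaining indices $k<k_*$ satisfy
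\begin{align}\label{eq:flat}
\nabla G_k=(1,0)+O(\eta),\qquad D^2G_k=O(\eta)
\end{align}

Put $\sigma=\rho/10$ and $Y=\{|y|\le\sigma\}$. Suppose first that $G_k(0)\ge0$ for all remaining indices. Then the graph over $(\sigma,2\sigma)\times Y$ lies in $C_{k_*}$ with $\lambda\ge\sigma/2$, and Lemma~\ref{lem:volume} gives $|\mcE|\gtrsim1$.

Otherwise one of these $G_k$ is negative on $W=(-2\sigma,-\sigma)\times Y$, so the remaining cells cover the graph over $W$. For fixed $y$, cell $k$ occupies an interval of $t\in(-2\sigma,-\sigma)$, of length $h_k(y)$. By \eqref{eq:flat}, $\lambda\ge h_k/6$ on its middle third.

Except for the last non-empty interval, the right endpoint is a zero of $G_k(\cdot,y)$. If this occurs for some $y$, then by \eqref{eq:flat} the zero $\tau_k(y)$ exists in $(-3\sigma,0)$ for all $y\in Y$, and its first and second derivatives are $O(\eta)$. For these $k$ put $q_k(y)=f_{v_k}(\tau_k(y),y)$. Since $f_{v_k}$ is Lipschitz, the integral of $\lambda(\lambda+|f|)$ over the interval is $\gtrsim h_k^2(h_k+|q_k|)$. Over the last interval it is $\gtrsim h_k^3$.

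Let $0<\eps<1/2$. By Lemma~\ref{lem:volume}, the intervals with $h_k(h_k+|q_k|)>\eps$, together with the last intervals for which $h_k^2>\eps$, fill a set of measure $O(|\mcE|/\eps)$. Bounding the lengths of all other intervals gives
\begin{align}\label{eq:budget}
|W|\lesssim\frac{|\mcE|}{\eps}+\sqrt\eps+\sum_k\int_Y\min\Bigl(\sqrt\eps,\frac{\eps}{|q_k|}\Bigr)\,dy
\end{align}

\medskip\noindent\emph{Step 3: distance from the shadow boundary.}
Let $d\ge3$. Write $q=q_k$ and $v_k=(v_t,v_y,v_w)$. Differentiating \eqref{eq:model} gives, on $Y$,
\begin{align}
q=v_w+O(\eta),\qquad \nabla q=-v_y+O(\eta),\qquad D^2q=-v_tI+O(\eta)
\end{align}
One of $|v_w|$, $|v_y|$, $|v_t|$ is at least $1/\sqrt3$. We claim that
\begin{align}\label{eq:sublevel}
|\{y\in Y:|q|\le\delta\}|\lesssim\min(1,\delta^\beta),\qquad \beta=\min\{(d-2)/2,\,1\}
\end{align}
In the first case $|q|\ge1/2$, and in the second a fixed directional derivative is at least $1/2$, so the claim is immediate. In the third case, after a change of sign, $D^2q\ge I/2$. Use polar coordinates about the minimum point of $q$ on $Y$. Along each ray in $Y$ we have $\partial_rq\ge r/2$, and hence $\int r\,1_{\{|q|\le\delta\}}\,dr\le4\delta$. For $d=3$ this bounds the length of the set on each ray by $\sqrt{8\delta}$. For $d\ge4$ it gives \eqref{eq:sublevel} because $r^{d-3}\le r$.

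Each integral in \eqref{eq:budget} is therefore $\lesssim\int_0^{\sqrt\eps}\min(1,(\eps/h)^\beta)\,dh$. This is $O(\eps^{3/4})$ for $d=3$ and $O(\eps\log(1/\eps))$ for $d\ge4$. For $d=2$ each term is at most $\sqrt\eps$. There are $O(N)$ terms. Taking $\eps$ to be a sufficiently small multiple of the asserted lower bound, we conclude from \eqref{eq:budget} that $|\mcE|\gtrsim\eps$.
\end{proof}

\subsection{Lower Bounds for Generic Hypersurfaces}

In high dimension no special arrangement of patches is needed. We return to the original coordinates, so that $p(x)=(x,\phi(x))$.

\begin{definition}[Non-Degenerate Point]\label{def:nondeg}
An interior point $x_0$ of $\Omega$ is \emph{non-degenerate} for $\phi\in C^\infty(\Omega)$ if $D^2\phi(x_0)$ is invertible and
\begin{align}\label{eq:rank}
\rank D^2(a\cdot\nabla\phi+\mu\phi)(x_0)\ge9\qquad\text{for all }(a,\mu)\in(\IR^n\times\IR)\setminus\{0\}
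\end{align}
\end{definition}

The condition forces $n\ge9$. It yields two estimates that are uniform over all hyperplanes, including those nearly tangent to $\Sigma$.

\begin{lem}[Sublevel Sets]\label{lem:sublevel}
A non-degenerate point is the center of a ball $U$ on which the following estimates hold uniformly. If $\ell$ is affine with unit gradient and $G=\ell\circ p$, then
\begin{align}\label{eq:S1}
|\{x\in U:|G|\le s,\ |\nabla G|\le\theta\}|\lesssim s\,\theta^{n-2}
\end{align}
If $v$ is a unit vector and $L_1,L_2,L_3$ are affine with orthonormal gradients, then
\begin{align}\label{eq:S2}
|\{x\in U:|f_v|\le\delta,\ |L_i\circ p|\le w_i\text{ for }i=1,2,3\}|\lesssim\delta\,w_1w_2w_3
\end{align}
\end{lem}
\begin{proof}
If $|\partial_z\ell|$ is small, then $|\nabla G|\ge1/2$. Otherwise $|\nabla G(x)-\nabla G(x')|\gtrsim|x-x'|$ on a small ball, since $D^2\phi(x_0)$ is invertible. In both cases $\{|\nabla G|\le\theta\}$ has diameter $O(\theta)$. The set $\{\theta/2<|\nabla G|\le\theta\}$ is thus covered by $O(1)$ balls of radius $c\theta$, on each of which some directional derivative of $G$ is at least $\theta/4$. Each ball contributes $O(\theta^{n-1}s/\theta)$. Summing over dyadic scales gives \eqref{eq:S1}.

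For \eqref{eq:S2}, let $\chi\ge0$ be a smooth cutoff, equal to one near $x_0$ and supported in a small ball. We first show that
\begin{align}\label{eq:decay}
\Bigl|\int\chi\,e^{i(a\cdot\nabla\phi+\mu\phi+b\cdot x)}\,dx\Bigr|\lesssim\bigl(1+|(a,\mu,b)|\bigr)^{-9/2}
\end{align}
If $|b|$ exceeds a large multiple of $|(a,\mu)|$, this follows by repeated integration by parts. Otherwise write the phase as $R\Psi$ with $R=|(a,\mu)|$, where we may assume $R\ge1$. By \eqref{eq:rank} and compactness, $D^2\Psi(x_0)$ has nine eigenvalues bounded away from zero. Restrict the integral to any nine-dimensional plane parallel to the corresponding eigenvectors. If the support is small, the restricted phase satisfies $|\nabla\Psi(y+h)-\nabla\Psi(y)|\gtrsim|h|$, while all derivatives of $\Psi(y+h)-\Psi(y)$ in $y$ are $O(|h|)$. As in \cite[Chapter~VIII]{stein}, ten integrations by parts in $y$ bound the squared modulus of the restricted integral by
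\begin{align}
\int\Bigl|\int\chi(y+h)\chi(y)\,e^{iR(\Psi(y+h)-\Psi(y))}\,dy\Bigr|\,dh\lesssim\int_{\IR^9}(1+R|h|)^{-10}\,dh\lesssim R^{-9}
\end{align}
Integration over the parallel planes proves \eqref{eq:decay}.

Choose $U\subset\{\chi=1\}$, and choose $c>0$ such that $|v'|<c$ implies $|f_v|\ge1/2$. If $|v'|\ge c$, push $\chi\,dx$ forward to $\IR^4$ by the map $(f_v,L_1\circ p,L_2\circ p,L_3\circ p)$. By \eqref{eq:decay}, the Fourier transform of this measure is $O((1+|\zeta|)^{-9/2})$. This is integrable, so the measure has a uniformly bounded density, which gives \eqref{eq:S2}. If $|v'|<c$, the set in \eqref{eq:S2} is empty unless $\delta\ge1/2$, and the same argument with only the last three functions applies.
\end{proof}

\begin{thm}[Exact Order]\label{thm:generic}
If $\phi\in C^\infty(\Omega)$ has a non-degenerate point, then
\begin{align}
\boxed{V_N(\phi)\asymp E_N(\phi)\asymp N^{-1}}
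\end{align}
For $d\ge14$ this applies to an open and dense subset of $C^\infty(\Omega)$ and to almost every cubic polynomial.
\end{thm}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Since $V_N$ is non-increasing, we may assume that $N$ is large. Take $U$ from Lemma~\ref{lem:sublevel}, shrunk so that $D^2\phi(u,u)\ne0$ on $U$ for all $u$ in some open cap $\mathcal U$ of unit vectors. Take a ball $B$ about $p(x_0)$ as in Lemma~\ref{lem:volume}. Let $U_0$ be a ball about $x_0$ with $2U_0\subset U$ and $p(2U_0)\subset\frac12B$.

We first show that most points are almost as close to the hyperplane of their own cell as to the nearest earlier one. We then count these points cell by cell.

\medskip\noindent\emph{Step 1: cells along a random chord.}
Choose $(x,u)$ uniformly in $U_0\times\mathcal U$, and consider the chord of $U_0$ through $x$ with direction $u$. Each $G_j$ is affine, strictly convex or strictly concave on it. The chord is thus a finite union of maximal intervals, possibly single points, on which the index $k(\cdot)$ is constant. If an interval of index $k$ has a neighbor of larger index, then $G_k$ vanishes at their common endpoint.

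Call an interval a \emph{peak} if it has no neighbor of larger index, and a \emph{valley} if it has two. Each chord has one more peak than it has valleys. We claim that the average number of valleys is $O(N^{1/3})$, where chords are measured by $du\,dx^\perp$ with $x^\perp\in u^\perp$.

Put $b=N^{-1/3}$. A chord has $O(1/b)$ valleys longer than $b$, and at most one valley of each index. Suppose that it has a valley of index $k$ and length at most $b$. Since $G_k$ vanishes at both ends, Rolle's theorem gives $|G_k|\lesssim b^2$ and $|\partial_uG_k|\lesssim b$ on a segment of length $b$ in $2U_0$. At a fixed point, the second inequality holds for a set of directions of measure $O(b/|\nabla G_k|)$. These chords therefore have measure
\begin{align}
\lesssim\frac1b\int_{U\cap\{|G_k|\lesssim b^2\}}\frac{b}{|\nabla G_k|}\,dx\lesssim b^2
\end{align}
by \eqref{eq:S1}, summed over dyadic values of $|\nabla G_k|$. The average number of valleys is hence $O(1/b+Nb^2)=O(N^{1/3})$.

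\medskip\noindent\emph{Step 2: typical points.}
Let $h$ be the length of the interval containing $x$. Let $j=j(x)$ be the first index minimizing $|G_j(x)|$ among $j\le k(x)$, and put $\theta=|\nabla G_j(x)|$. For a large constant $C$ and large $N$, each of the following statements fails with probability at most $1/10$.
\begin{enumerate}
\item[(i)] $\lambda(\lambda+|f|)\le\eps:=C|\mcE|$ at $x$.
\item[(ii)] $|G_i(x)|\,|\nabla G_i(x)|^{n-3}\ge1/(CN)$ for every $i$.
\item[(iii)] $|\partial_uG_j(x)|\ge\theta/C$.
\item[(iv)] The point $x$ is at distance at least $h/20$ from both ends of its interval.
\item[(v)] This interval is not a peak of length at most $N^{-2/5}$.
\end{enumerate}
Here (i) follows from Lemma~\ref{lem:volume} and Markov's inequality. For (ii), the part of the exceptional set for one $i$ where $|\nabla G_i|\asymp2^{-l}$ has measure $O(2^{-l}/(CN))$ by \eqref{eq:S1}, and we sum over $l$ and $i$. Statement (iii) holds because $j$ does not depend on $u$, and (iv) is checked interval by interval. By Step~1, (v) fails with probability $O(N^{1/3-2/5})$.

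If $\eps>1/N$ we are done, so assume $\eps\le1/N$. Suppose that (i)--(v) hold. Then $\lambda\le N^{-1/2}$, and so $\lambda=|G_j(x)|$. Since $\theta\lesssim1$ and $n\ge9$, (ii) gives
\begin{align}
N\lambda\gtrsim1,\qquad \theta^{-1}\lesssim(N\lambda)^{1/(n-3)}\le N^{1/12}
\end{align}
In particular $\lambda/\theta^2\lesssim N^{-1/3}$. By (iii) and Taylor's theorem, $G_j$ changes sign along the line within distance $O(\lambda/\theta)$ of $x$. As $j\le k(x)$, the interval ends there at the latest. Then (iv) gives $h\lesssim\lambda/\theta\lesssim N^{-5/12}$.

By (v), the interval is not a peak. Hence $G_{k(x)}$ vanishes at one of its ends, and $|G_{k(x)}(x)|\lesssim h$. We conclude that on a set $X\subset U_0$ with $|X|\ge|U_0|/2$,
\begin{align}\label{eq:typical}
N\lambda\gtrsim1,\qquad |f|\le\eps/\lambda,\qquad |G_{k(x)}(x)|\lesssim\lambda\,(N\lambda)^{1/(n-3)}
\end{align}

\medskip\noindent\emph{Step 3: counting.}
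Let $m_k=|B\cap C_k|$. For dyadic $A\gtrsim1$, let $X_{k,A}$ be the part of $X$ where $k(x)=k$ and $A\le N\lambda<2A$. Its image under $p$ lies in the convex set of points at distance at least $A/N$ from the complement of $B\cap C_k$.

Every line through this convex set meets $B\cap C_k$ in a segment of length at least $2A/N$. Its orthogonal projection onto $\{\ell_k=0\}$ therefore has $n$-dimensional volume at most $Nm_k/A$. By John's theorem, a bounded convex set lies in a rectangular box whose volume exceeds its own by at most a dimensional factor. The two shortest sides $w_2,w_3$ of such a box satisfy $w_2w_3\lesssim(Nm_k/A)^{2/n}$.

Apply \eqref{eq:S2} with $L_1=\ell_k$ and with $L_2,L_3$ the coordinates along these two sides. By \eqref{eq:typical},
\begin{align}
|X_{k,A}|\lesssim\frac{\eps N}{A}\cdot\frac{A^{1+1/(n-3)}}{N}\cdot\Bigl(\frac{Nm_k}{A}\Bigr)^{2/n}
=\eps\,(Nm_k)^{2/n}A^{\frac1{n-3}-\frac2n}
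\end{align}
The exponent of $A$ is negative, so the sum over $A$ converges. Since the cells are disjoint,
\begin{align}
1\lesssim|X|\lesssim\eps\sum_k(Nm_k)^{2/n}\le\eps\sum_k(1+Nm_k)\lesssim\eps N
\end{align}
This proves $|\mcE|\gtrsim1/N$.

\medskip\noindent\emph{Step 4: genericity.}
Fix an interior point $x_0$. Non-degeneracy is an open condition on the second and third derivatives at $x_0$, because $(a,\mu)$ may be restricted to the unit sphere. Let $n\ge13$ and fix an invertible Hessian $H$. Then \eqref{eq:rank} holds for $a=0$.

For $a\ne0$, the contraction $S\mapsto S(a,\cdot,\cdot)$ maps the symmetric $3$-tensors onto the symmetric matrices. The symmetric matrices of rank at most eight have codimension $(n-7)(n-8)/2>n$. The pairs $(a,\mu)$ with $|a|=1$ form a family of dimension $n$. Hence the tensors $S$ for which some $S(a,\cdot,\cdot)+\mu H$ has rank at most eight form a semialgebraic set of positive codimension. Thus $x_0$ is non-degenerate for almost every cubic polynomial, and any smooth $\phi$ can be made non-degenerate there by adding an arbitrarily small cubic polynomial.
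\end{proof}

\begin{rem}[General Classes]
The proof of the lower bound takes place in a small ball. It therefore applies to any two classes that meet along a hypersurface with one non-degenerate point, whatever their global shape. If the data distribution has a density bounded below near that point, every narrow network of depth $N$ has misclassification probability at least $c/N$.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

A narrow network of depth $N$ divides its input into at most $dN+1$ convex cells and is constant along one direction in each. This structure, rather than the number of linear pieces, governs how well its decision boundary approximates a smooth graph. The resulting exponent is $2$ in the plane, $4/3$ in three dimensions, and $1$ in all higher dimensions. For $d\ge14$, quadratic graphs admit the order $N^{-2}$, while almost every cubic graph has the exact order $N^{-1}$.

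For $3\le d\le13$ our bounds differ by logarithmic factors, and the lower bound is proved for an open set of surfaces that we do not claim to be dense. The constants depend on the dimension and the surface. The gates may also need large weights, and we have not determined whether the same orders can be reached when the weights are constrained.

\end{document}
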